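\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\inte}{int}

\title{A Short Convergence Proof for Nonmonotone Trust-Region Methods in Set Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Ghosh, Peng and Long proposed a max-type and an average-type nonmonotone trust-region method for set-valued maps of finite cardinality. Their main theorem asserts that a criticality measure has lower limit zero along the iterates and that all limit points are $K$-critical. We show that this statement is false as printed, and we give a short, self-contained proof of a corrected version. Four corrections are made, and examples show that none of them can be omitted. The proof rests on two lemmas. In the first, a scaling inequality replaces the Cauchy-point and Karush--Kuhn--Tucker analysis. In the second, we follow a single element of the image set, which reduces both methods to scalar recursions.
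\end{abstract}

\noindent\textbf{Keywords:} Set optimization, Trust-region method, Nonmonotone strategy, Global convergence

\noindent\textbf{2020 MSC Classification:} 49J53, 65K05, 90C29, 90C30

\section{Introduction}

In set optimization, each decision produces a set of outcomes, and decisions are ranked by comparing these sets. We consider the unconstrained minimization of
\[
F(x)=\{f^1(x),\dots,f^p(x)\},\qquad x\in\mathbb R^n,
\]
where each $f^i:\mathbb R^n\to\mathbb R^m$ is of class $C^2$. The comparison uses a cone $K$: $A\preceq^l_K B$ means $B\subseteq A+K$.

For this problem, Ghosh, Ghosh, Peng and Long \cite{GGPL} introduced two nonmonotone trust-region methods, Max-NTRM and Avg-NTRM. Under boundedness and regularity assumptions, their main result \cite[Theorem 8]{GGPL} makes two claims about the iterates $x_k$ and the criticality measure $\theta$ recalled in \eqref{theta}:
\begin{enumerate}[(i)]
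\item $\liminf_{k\to\infty}|\theta(x_k)|=0$;
\item every limit point of $\{x_k\}$ is $K$-critical.
\end{enumerate}

\subsection{Related work}

Partition sets, regular points and the two notions of stationarity used below are due to Bouza, Quintana and Tammer \cite{BQT}. The methods of \cite{GGPL} extend the monotone method of Ghosh, Ghosh, Tammer and Zhao \cite{GGTZ}, whose subproblem goes back to Carrizo, Lotito and Maciel \cite{CLM}. The max rule is due to Grippo, Lampariello and Lucidi \cite{GLL}, and the average rule to Zhang and Hager \cite{ZH}. Trust-region versions appear in \cite{DXZ,MLY} for one objective and in \cite{RS} for several.

We borrow three scalar arguments and write each out in full. The telescoping of weighted averages is from \cite{ZH}. The estimate for the decrease of the maximum over one window is the argument used by Jia and Wang \cite[Proposition 5.1]{JW} for proximal gradient methods. The lower bound on the radius and the passage from a lower limit to all limit points are classical, the latter being due to Thomas; see \cite[Section 6.4]{CGT}.

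\subsection{Motivation}

The only analysis of these two methods known to us is that of \cite{GGPL}. It has ten auxiliary results. One of them, \cite[Lemma 4]{GGPL}, assumes positive definite Hessians, a hypothesis absent from the main theorem. Moreover, the last step of the proof treats one limit point rather than all of them. It is therefore useful to determine what is true and to prove it directly.

\subsection{Contributions}

The printed theorem is false, so we cannot prove it verbatim. We prove (i) and (ii), for both methods and a general ordering cone, with the following corrections.
\begin{itemize}
\item \emph{Predicted reduction.} For a model value $Q$ we use $-\Delta_{-K}(Q)$ instead of $\Delta_{-K}(-Q)$. The estimates in \cite[proof of Theorem 7]{GGPL} also pass to this quantity. With the printed choice, every step may be rejected at a noncritical point (Example \ref{exratio}).
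\item \emph{The maximum.} The componentwise maximum is kept when $K=\mathbb R^m_+$. For other cones it must be adapted to $K$, since Max-NTRM may otherwise cycle (Example \ref{excone}).
\item \emph{Step length.} For claim (ii) for Max-NTRM, and nowhere else, we assume the step bound that \cite[Lemma 4]{GGPL} draws from positive definiteness. We reprove that implication. Without the bound the claim fails (Example \ref{exstep}).
\item \emph{Ties.} If two of the $f^i$ share a minimal value at a limit point, then ``$K$-critical'' must be weakened to ``stationary'' in the sense of \cite{BQT} (Example \ref{extie}).
\end{itemize}
The proof is short because of the scaling inequality \eqref{scale} and the choice of a single index in Lemma \ref{sum}. It uses no result of \cite{GGPL} or \cite{GGTZ}. Theorem \ref{main} does not assume bounded gradients, a bounded level set or regular iterates.

\subsection{Organization}

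Section \ref{prelim} fixes notation and Section \ref{method} describes the methods. Section \ref{conv} proves convergence, Section \ref{examples} gives the counterexamples, and Section \ref{concl} concludes.

\section{Preliminaries and Terminologies}\label{prelim}

Let $K\subseteq\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. We write $y\preceq_K z$ if $z-y\in K$, and $[p]=\{1,\dots,p\}$. The vectors $\nabla f^i(x)^\top s$ and $s^\top\nabla^2f^i(x)s$ in $\mathbb R^m$ are formed componentwise.

Let $\omega(x)$ be the number of $\preceq_K$-minimal elements of $F(x)$. The \emph{partition set} $P_x$ consists of the sets $a\subseteq[p]$ obtained by choosing, for each minimal element, one index $i$ for which $f^i(x)$ equals that element. (In \cite{GGPL} these sets are listed as tuples; the order plays no role.) Every element of a finite ordered set lies above a minimal one, so
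\begin{equation}\label{dom}
F(x)\subseteq\{f^i(x):i\in a\}+K\qquad\text{for all }a\in P_x.
\end{equation}
A point $x$ is \emph{regular} if $\omega$ is constant near $x$ and every weakly minimal element of $F(x)$ is minimal. We shall use only the first property. There is \emph{no tie} at $x$ if each minimal element of $F(x)$ is attained by only one index, that is, if $|P_x|=1$.

\begin{definition}
A \emph{descent direction} for $a\subseteq[p]$ at $x$ is a vector $s$ with $\nabla f^i(x)^\top s\in-\inte K$ for all $i\in a$. The point $x$ is \emph{$K$-critical} if no $a\in P_x$ has a descent direction at $x$. It is \emph{stationary} if at least one $a\in P_x$ has none.
\end{definition}

In \cite{BQT}, $K$-critical points are called strongly stationary. The two notions coincide when there is no tie.

Next, let $\Delta(y):=\Delta_{-K}(y)=\operatorname{dist}(y,-K)-\operatorname{dist}(y,\mathbb R^m\setminus(-K))$ be the oriented distance.

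\begin{lemma}[{\cite[Proposition 3.2]{Z}}]\label{delta}
The function $\Delta$ is sublinear, $1$-Lipschitz and nondecreasing with respect to $\preceq_K$. It is negative exactly on $-\inte K$.
\end{lemma}

Fix $w\in\mathbb R^m$ with $w^\top y\ge0$ on $K$ and $\max_{\|y\|\le1}w^\top y=1$. If $\Delta(y)<0$, the ball with center $y$ and radius $-\Delta(y)$ lies in $-K$, where $w^\top$ is nonpositive. Hence
\begin{equation}\label{dual}
w^\top y\le\Delta(y)\qquad\text{whenever }\Delta(y)<0.
\end{equation}

Given $\Omega_{\max}>0$, the models and the criticality measure of \cite{GGPL} are
\begin{align}
Q^i_x(s)&:=\nabla f^i(x)^\top s+\tfrac12s^\top\nabla^2f^i(x)s,\notag\\
\Theta_x(a,s)&:=\max_{i\in a}\max\bigl\{\Delta(Q^i_x(s)),\ \Delta(\nabla f^i(x)^\top s)\bigr\},\notag\\
\theta(x)&:=\min\{\Theta_x(a,s):a\in P_x,\ \|s\|\le\Omega_{\max}\}\le0.\label{theta}
\end{align}
For each fixed nonempty $a\subseteq[p]$, the function $\Theta_x(a,s)$ is continuous in $(x,s)$. As $\lambda\downarrow0$, the quotient $\Theta_x(a,\lambda s)/\lambda$ tends to $\max_{i\in a}\Delta(\nabla f^i(x)^\top s)$. Therefore
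\begin{equation}\label{nodescent}
\Theta_x(a,\cdot)\ge0\text{ near }0\quad\Longrightarrow\quad a\text{ has no descent direction at }x.
\end{equation}

\section{Nonmonotone Trust-Region Methods for Set Optimization}\label{method}

Both methods have the following form. They differ only in the reference vectors $R^i_k$ specified afterwards.

\begin{algo}\label{alg}
Choose $x_0\in\mathbb R^n$, $\Omega_0>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$. For $k=0,1,\dots$:
\begin{enumerate}
\item \emph{Trial step.} Let $(a^k,s_k)$ minimize $\Theta_{x_k}(a,s)$ over $a\in P_{x_k}$ and $\|s\|\le\Omega_k$. Let $t_k\le0$ be the minimum value. Stop if $t_k=0$.
\item \emph{Reduction ratio.} Compute
\begin{equation}\label{ratio}
\rho_k:=\min_{i\in a^k}\frac{-\Delta\bigl(f^i(x_k+s_k)-R^i_k\bigr)}{-\Delta\bigl(Q^i_{x_k}(s_k)\bigr)}.
\end{equation}
\item \emph{Acceptance.} If $\rho_k\ge\eta_1$, call $k$ \emph{successful} and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
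\item \emph{Radius.} Choose
\[
\Omega_{k+1}\in\begin{cases}
[\Omega_k,\infty)&\text{if }\rho_k\ge\eta_2,\\
(\gamma_2\Omega_k,\Omega_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\
[\gamma_1\Omega_k,\gamma_2\Omega_k]&\text{if }\rho_k<\eta_1.
\end{cases}
\]
\end{enumerate}
\end{algo}

The denominator printed in \cite{GGPL} is $\Delta(-Q^i_{x_k}(s_k))$. Since the convergence theorem is asymptotic, we have set the stopping tolerance to zero.

\subsection{Max-NTRM}

Fix an integer $N\ge0$ and let $W_k:=\{\max(0,k-N),\dots,k\}$. If $a^l=a^k$ for all $l\in W_k$, choose $R^i_k$ with
\begin{equation}\label{maxrule}
f^i(x_k)\preceq_K R^i_k\qquad\text{and}\qquad w^\top R^i_k\le\max_{l\in W_k}w^\top f^i(x_l).
\end{equation}
Otherwise set $R^i_k=f^i(x_k)$.

In \cite{GGPL}, the first case uses the componentwise maximum of the vectors $f^i(x_l)$, $l\in W_k$. For $K=\mathbb R^m_+$ this satisfies \eqref{maxrule}, with $w$ a multiple of a coordinate vector. For any $K$, one can fix $v\in K$ with $w^\top v=1$ and take
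\[
R^i_k=f^i(x_k)+\Bigl(\max_{l\in W_k}w^\top f^i(x_l)-w^\top f^i(x_k)\Bigr)v.
\]

\subsection{Avg-NTRM}

This rule is that of \cite{GGPL}. Let $0\le\mu_k\le\mu_{\max}<1$, $q_0=1$ and $q_{k+1}=\mu_kq_k+1$. By induction, $1-\mu_{\max}\le1/q_k\le1$. Set $R^i_0=f^i(x_0)$ and
\begin{equation}\label{avgrule}
R^i_{k+1}=(1-\alpha_k)R^i_k+\alpha_kf^i(x_{k+1}),\qquad
\alpha_k:=\begin{cases}1/q_{k+1}&\text{if }a^0=\dots=a^{k+1},\\1&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Well-definedness of Algorithm \ref{alg}}

The minimum in Step 1 exists by compactness. If $t_k=0$, then $x_k$ is $K$-critical by \eqref{nodescent}. Otherwise every denominator in \eqref{ratio} is at least $|t_k|>0$. Writing $S$ for the set of successful iterations, we obtain
\begin{equation}\label{accept}
\Delta\bigl(f^i(x_{k+1})-R^i_k\bigr)\le-\eta_1|t_k|\qquad(k\in S,\ i\in a^k).
\end{equation}
Both methods also satisfy
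\begin{equation}\label{above}
f^i(x_k)\preceq_KR^i_k\qquad\text{and}\qquad f^i(x_{k+1})\preceq_KR^i_k\qquad(i\in a^k).
\end{equation}
Indeed, the second relation follows from \eqref{accept} if $k\in S$, and from the first if $k\notin S$. The first holds by definition for Max-NTRM. For Avg-NTRM it follows inductively from \eqref{avgrule} and the second relation at the preceding iteration.

\section{Global Convergence Analysis}\label{conv}

From now on the algorithm does not stop, so $t_k<0$ for all $k$. The next two assumptions are in force throughout this section. They are Assumptions 4.1 and 4.3 of \cite{GGPL}, with lower bounds understood in the order of $K$.

\begin{assumption}\label{below}
There is $z\in\mathbb R^m$ with $z\preceq_Kf^i(x)$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}\label{hess}
There is $\mathcal K_1>0$ with $\|s^\top\nabla^2f^i(x)s\|\le\mathcal K_1\|s\|^2$ for all $i$, $x$ and $s$.
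\end{assumption}

By Taylor's formula with integral remainder, Assumption \ref{hess} gives
\begin{equation}\label{taylor}
\|f^i(x+s)-f^i(x)-Q^i_x(s)\|\le\mathcal K_1\|s\|^2.
\end{equation}
The third assumption is used only where it is named.

\begin{assumption}\label{step}
There is $c>0$ with $\|s_k\|^2\le c|t_k|$ for all $k\in S$.
\end{assumption}

Lemma \ref{trial} estimates a single trial step, and Lemma \ref{sum} shows that the accepted model decreases are summable. These two lemmas yield Theorem \ref{main}. Lemma \ref{convex} serves only to relate Assumption \ref{step} to the hypotheses used in \cite{GGPL}.

\begin{lemma}\label{trial}
For every $k$,
\[
|t_k|\ge\min\Bigl\{1,\frac{\Omega_k}{\Omega_{\max}}\Bigr\}|\theta(x_k)|
\qquad\text{and}\qquad
\rho_k\ge1-\frac{\mathcal K_1\Omega_k^2}{|t_k|}.
\]
\end{lemma}

\begin{proof}
We have $Q^i_x(\lambda s)=\lambda^2Q^i_x(s)+\lambda(1-\lambda)\nabla f^i(x)^\top s$. Since $\Delta$ is sublinear,
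\begin{equation}\label{scale}
\Theta_x(a,\lambda s)\le\lambda\,\Theta_x(a,s)\qquad(0\le\lambda\le1).
\end{equation}
Let $(a,s)$ attain $\theta(x_k)$ and let $\lambda=\min\{1,\Omega_k/\Omega_{\max}\}$. Then $(a,\lambda s)$ is feasible in Step 1, so $t_k\le\lambda\theta(x_k)$. This is the first inequality.

For $i\in a^k$, Lemma \ref{delta}, \eqref{above} and \eqref{taylor} give
\[
-\Delta\bigl(f^i(x_k+s_k)-R^i_k\bigr)\ge-\Delta\bigl(f^i(x_k+s_k)-f^i(x_k)\bigr)\ge-\Delta\bigl(Q^i_{x_k}(s_k)\bigr)-\mathcal K_1\Omega_k^2.
\]
Dividing by $-\Delta(Q^i_{x_k}(s_k))\ge|t_k|$ proves the second inequality.
\end{proof}

Next, we use the fact that both methods consult past values only while $a^k$ stays the same.

\begin{lemma}\label{sum}
For Avg-NTRM, $\sum_{k\in S}|t_k|<\infty$. The same holds for Max-NTRM if $\inf_k|t_k|>0$ or if Assumption \ref{step} holds.
\end{lemma}

\begin{proof}
\emph{Following one index.} Pick any $i_0\in a^0$. If $i_k\in a^{k+1}$, put $i_{k+1}=i_k$. Otherwise use \eqref{dom} to choose $i_{k+1}\in a^{k+1}$ with $f^{i_{k+1}}(x_{k+1})\preceq_Kf^{i_k}(x_{k+1})$. In particular, $i_k$ is constant as long as $a^k$ is. Define
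\[
u_k:=w^\top f^{i_k}(x_k),\qquad r_k:=w^\top R^{i_k}_k,\qquad
d_k:=\begin{cases}\eta_1|t_k|&\text{if }k\in S,\\0&\text{otherwise.}\end{cases}
\]
By \eqref{dual}, \eqref{accept} and \eqref{above}, we have $r_k\ge u_k\ge w^\top z$ and
\begin{equation}\label{scalar}
u_{k+1}\le w^\top f^{i_k}(x_{k+1})\le r_k-d_k.
\end{equation}
We must show that $\sum_kd_k<\infty$.

\emph{Avg-NTRM.} If $\alpha_k\ne1$, then $i_{k+1}=i_k$. Hence \eqref{avgrule} and \eqref{scalar} give
\[
r_{k+1}=(1-\alpha_k)r_k+\alpha_ku_{k+1}\le r_k-(1-\mu_{\max})d_k.
\]
Since $r_k$ is bounded below, $\sum_kd_k<\infty$.

\emph{Max-NTRM.} Let $M_k:=\max_{l\in W_k}u_l$. Either $r_k=u_k$, or $i_l=i_k$ for all $l\in W_k$ and \eqref{maxrule} applies. In both cases $r_k\le M_k$. Thus $u_{k+1}\le M_k-d_k$, and $M_k$ is nonincreasing.

There is a constant $C\ge0$ such that
\begin{equation}\label{rise}
u_{k+1}\le u_k+Cd_k\qquad\text{for all }k.
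\end{equation}
For $k\notin S$ this follows from the first inequality in \eqref{scalar}. Let $k\in S$. If $\inf_k|t_k|>0$, it follows from $u_{k+1}-u_k\le M_0-w^\top z$. Under Assumption \ref{step}, it follows from \eqref{scalar}, \eqref{taylor} and \eqref{dual}, which give
\[
u_{k+1}-u_k\le w^\top Q^{i_k}_{x_k}(s_k)+\mathcal K_1\|s_k\|^2\le\mathcal K_1c|t_k|.
\]

We finish as in \cite[Proposition 5.1]{JW}. For $l\ge k$ we have $d_l\le M_k-u_{l+1}$, so \eqref{rise} yields
\[
M_k-u_l\le M_k-u_{l+1}+Cd_l\le(1+C)(M_k-u_{l+1}).
\]
Starting from $d_k\le M_k-u_{k+1}$, we get $d_k\le(1+C)^N(M_k-u_l)$ for $l=k+1,\dots,k+N+1$. That is,
\[
d_k\le(1+C)^N(M_k-M_{k+N+1}).
\]
Summing over $k$ gives $\sum_kd_k\le(1+C)^N(N+1)(M_0-w^\top z)$.
\end{proof}

The next lemma recovers the step bound stated in \cite[Lemma 4]{GGPL}. When $K\supseteq\mathbb R^m_+$, its Hessian condition holds if all components of the $f^i$ have positive definite Hessians.

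\begin{lemma}\label{convex}
Suppose that $s^\top\nabla^2f^i(x)s\in\inte K$ for all $i$, $x$ and $s\neq0$. If $\{x_k\}$ is bounded, then Assumption \ref{step} holds. For Max-NTRM with $K=\mathbb R^m_+$ and the componentwise maximum, it suffices that the level set $\mathcal L_0:=\{x:F(x)\preceq^l_KF(x_0)\}$ be bounded.
\end{lemma}

\begin{proof}
By compactness and homogeneity, there is $T>0$ with $\Delta(-s^\top\nabla^2f^i(x_k)s)\le-T\|s\|^2$ for all $i$, $k$ and $s$. Since $\nabla f^i(x)^\top s\preceq_KQ^i_x(s)$, the linear terms in $\Theta_x$ are redundant. The identity $Q^i_x(s/2)=\frac12Q^i_x(s)-\frac18s^\top\nabla^2f^i(x)s$ now gives
\[
t_k\le\Theta_{x_k}(a^k,s_k/2)\le\tfrac12t_k-\tfrac T8\|s_k\|^2,
\qquad\text{so}\qquad\|s_k\|^2\le\tfrac4T|t_k|.
\]

For the last assertion, choose $i_k$ as in the proof of Lemma \ref{sum} and put $y_k=f^{i_k}(x_k)$. Then $y_{k+1}\preceq_KR^{i_k}_k$, and $R^{i_k}_k$ is the componentwise maximum of some of $y_0,\dots,y_k$. By induction, $y_k\preceq_Kf^{i_0}(x_0)$. As $i_0\in a^0$ was arbitrary, \eqref{dom} shows that $x_k\in\mathcal L_0$.
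\end{proof}

Finally, we prove the corrected form of \cite[Theorem 8]{GGPL}.

\begin{theorem}\label{main}
Let Assumptions \ref{below} and \ref{hess} hold, and let $\{x_k\}$ be an infinite sequence generated by Max-NTRM or Avg-NTRM as described in Section \ref{method}.
\begin{enumerate}[(i)]
\item We have $\liminf_{k\to\infty}|\theta(x_k)|=0$.
\item In the case of Max-NTRM, let Assumption \ref{step} hold as well. Then every limit point $\bar x$ of $\{x_k\}$ is the limit of a subsequence along which $\theta(x_k)\to0$. If $\bar x$ is regular, it is stationary. If, in addition, there is no tie at $\bar x$, it is $K$-critical.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) First, $\inf_k|t_k|=0$. Otherwise Lemma \ref{sum} would force $S$ to be finite. Then $x_k$ would be eventually constant and $\Omega_k\to0$, whence $t_k\to0$, a contradiction.

Now suppose that $|\theta(x_k)|\ge\epsilon>0$ for all $k\ge k_0$. By Lemma \ref{trial}, $\rho_k\ge\eta_2$ whenever $k\ge k_0$ and
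\[
\Omega_k\le\delta:=\min\Bigl\{\Omega_{\max},\frac{(1-\eta_2)\epsilon}{\mathcal K_1\Omega_{\max}}\Bigr\}.
\]
So the radius can shrink only when it exceeds $\delta$, and $\Omega_k\ge\min\{\Omega_{k_0},\gamma_1\delta\}$ for $k\ge k_0$. Lemma \ref{trial} then gives $\inf_k|t_k|>0$, a contradiction.

(ii) Suppose that no such subsequence exists. Then there are $\epsilon,\sigma>0$ and $k_0$ such that $|\theta(x_k)|\ge\epsilon$ whenever $k\ge k_0$ and $x_k\in U:=\{x:\|x-\bar x\|<2\sigma\}$. By Lemma \ref{sum}, we may increase $k_0$ so that
\[
\|x_{k_0}-\bar x\|<\sigma\qquad\text{and}\qquad
\sum_{k\in S,\ k\ge k_0}|t_k|<\epsilon\min\{1,\sigma/\Omega_{\max}\}.
\]
If $k\ge k_0$ is successful and $x_k\in U$, then $|t_k|<\epsilon$. Lemma \ref{trial} therefore gives $\Omega_k<\Omega_{\max}$ and
\[
\|x_{k+1}-x_k\|\le\Omega_k\le\Omega_{\max}|t_k|/\epsilon.
\]
Thus, from $k_0$ on, the moves that start in $U$ have total length less than $\sigma$. So $x_k\in U$ for all $k\ge k_0$, which contradicts (i).

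Take a subsequence along which $x_k\to\bar x$, $\theta(x_k)\to0$, and $a^k$ equals a fixed set $a$. For $\|s\|\le\Omega_{\max}$, passing to the limit in $\Theta_{x_k}(a,s)\ge\theta(x_k)$ gives $\Theta_{\bar x}(a,s)\ge0$. By \eqref{nodescent}, $a$ has no descent direction at $\bar x$.

Since $K$ is closed and $a$ is finite, the inclusion \eqref{dom} also passes to the limit. Hence each minimal element of $F(\bar x)$ equals $f^i(\bar x)$ for some $i\in a$. If $\bar x$ is regular, then $|a|=\omega(x_k)=\omega(\bar x)$ far along the subsequence. Thus $a\in P_{\bar x}$, and $\bar x$ is stationary. If there is no tie, then $P_{\bar x}=\{a\}$, and $\bar x$ is $K$-critical.
\end{proof}

\begin{remark}
In places, \cite{GGPL} identifies $\theta(x_k)$ with $t_k$. Under that reading, (i) needs no change of denominator. Indeed, Lemma \ref{sum} and the first paragraph of the proof above use only that the denominators are at least $|t_k|$. The printed ones have this property, because $\Delta(-y)\ge-\Delta(y)$.
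\end{remark}

\section{Counterexamples}\label{examples}

Each example omits one of the four corrections and respects the other three. Each also refutes \cite[Theorem 8]{GGPL} as printed.

We use the Euclidean norm, $n=1$, $\Omega_0\ge1$ and $N\ge1$. In every example $p=1$ or $m=1$, so all points are regular. Functions specified locally are extended so that each component is $C^2$, has bounded first and second derivatives, and tends to $+\infty$ as $|x|\to\infty$. Since $K\supseteq\mathbb R^m_+$ throughout, Assumptions 4.1--4.5 of \cite{GGPL} all hold.

Near each iterate, the active function is a constant plus $h(x)v$, with $v\in\inte K$ and $h''>0$. The trial step is therefore the Newton step $-h'/h''$, truncated to the trust region. When $m=1$, we take $K=\mathbb R_+$, and the two denominators agree.

\begin{example}[The printed denominator]\label{exratio}
Let $p=1$, $K=\mathbb R^2_+$ and $f^1=(h,Lh)$, where $h(x)=\sqrt{1+x^2}$ and $L=2/\eta_1$. Start at $x_0=1$. Until a step is accepted, both methods have $R^1_k=f^1(1)$. By convexity, the numerator of the ratio is at most $h(1)-h(1+s_k)\le|h'(1)s_k|$. Since $s_k$ is a truncated Newton step, the printed denominator is
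\[
\Delta(-Q^1_{x_k}(s_k))=\sqrt{1+L^2}\,\bigl|h'(1)s_k+\tfrac12h''(1)s_k^2\bigr|\ge\tfrac12\sqrt{1+L^2}\,|h'(1)s_k|.
\]
The printed ratio is thus less than $2/L=\eta_1$ for every radius. Hence $x_k=1$ for all $k$, although this point is not stationary and $\theta(1)<0$. Claims (i) and (ii) both fail, even though the Hessians are positive definite.
\end{example}

\begin{example}[The componentwise maximum for another cone]\label{excone}
Let $p=1$, $K=\{y:y_1+2y_2\ge0,\ 2y_1+y_2\ge0\}$, $v=(1,1)$ and $\kappa>0$. Put
\[
f^1(x)=(3,0)+\kappa\bigl((x-1)^2-1\bigr)v\ \text{ near }0,\qquad
f^1(x)=(0,1)+\kappa(x^2-1)v\ \text{ near }1.
\]
The Newton steps lead from $0$ to $1$ and from $1$ to $0$, each with model value $-\kappa v$. Start Max-NTRM at $x_0=0$ with the componentwise maximum. Along the sequence $0,1,0,1,\dots$, the vector $R^1_k-f^1(x_k+s_k)$ is first $(3,-1)$ and then alternates between $(0,1)$ and $(3,0)$. All three vectors lie in $\inte K$.

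For small $\kappa$, every ratio therefore exceeds $1$, with either denominator. The radius never shrinks, and the method cycles between two nonstationary points. Since $t_k$ is a negative constant, (i) fails even if $\theta(x_k)$ is read as $t_k$.
\end{example}

\begin{example}[Max-NTRM without Assumption \ref{step}]\label{exstep}
Let $p=m=1$ and $b_j=2^{-j-2}$ for $j\ge0$. Let $g$ equal $e^x$ on $[-\frac14,\frac12]$ and $0$ on $[-1,-\frac12]$. Choose smooth functions $\chi_j$ with disjoint compact supports in $(-1,-\frac12)$ and with $\chi_j=1$ near $b_j-1$. Put
\[
f^1(x)=g(x)+\sum_{j\ge0}\kappa_j\chi_j(x)(x-b_{j+1})^2,
\]
where $\kappa_j\in(0,b_{j+1}]$ is so small that the $j$th term has $C^2$ norm at most $2^{-j}$. Start at $x_0=b_0$.

From $b_j$, the Newton step leads to $b_j-1$. The denominator is $e^{b_j}/2$, and the numerator is at least $e^{b_j}-\kappa_j\ge e^{b_j}/2$. From $b_j-1$, the Newton step has length less than $1$ and leads to $b_{j+1}$. The denominator is at most $\kappa_j$. The window contains the iterate $b_j$, so the numerator is at least $e^{b_j}-e^{b_{j+1}}\ge b_{j+1}\ge\kappa_j$.

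All ratios are at least $1$, so these steps are accepted and the radius never shrinks. Thus $0$ is a limit point, although $(f^1)'(0)=1$.
\end{example}

\begin{example}[A tie]\label{extie}
Let $m=1$ and $p=2$, with $f^1(x)=e^x-1-x$ and $f^2(x)=e^x-1$ on $[-1,1]$. Extend both with positive second derivatives, and start either method at $x_0=\frac12$. On $(0,1)$ only $f^1$ is active, and its Newton step is $s=e^{-x}-1\in(-x,0)$. The Taylor remainder $e^\xi s^3/6$ is negative, so every ratio exceeds $1$. Hence $x_{k+1}=x_k+e^{-x_k}-1$, and $x_k\downarrow0$.

Now $P_0=\{\{1\},\{2\}\}$ and $(f^2)'(0)=1$. The limit is therefore stationary but not $K$-critical. Also, $\theta(x_k)\to0$ while $\theta(0)<0$. So $\theta$ need not be continuous on the set of regular points, contrary to \cite[Theorem 2(a)]{GGPL}.
\end{example}

\section{Conclusion and Future Directions}\label{concl}

After four corrections, the convergence theorem of \cite{GGPL} follows from a scaling inequality for the model and a scalar recursion along one chosen index. Two questions remain.
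\begin{itemize}
\item Can $K$-criticality be guaranteed at ties by admitting nearly minimal elements of $F(x_k)$ to the subproblem?
\item How does the corrected ratio \eqref{ratio} affect the numerical comparisons in \cite{GGPL}? We have not repeated those experiments.
\end{itemize}

\end{document}
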